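# How Often Should a Mobile Gateway Return to the Monitor? A Two-Thirds Power Law on the Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gateway polls $n$ sensors and sends their updates to a monitor in batches. Banik, Kaul and Sujit found that, under simplifying assumptions, the best batch size grows as $\sqrt n$. We ask what replaces this law when the gateway must travel along a graph to reach the sensors and the monitor. We assume independent and identically distributed (iid) polling times and finite second moments, and we allow all causal policies.

Consider a square grid with diagonal moves, the monitor at its center, unit mean polling time and a fixed mean sending time. We show that the minimum average age is $n/2+(1/4+o(1))(3n)^{2/3}$. Every policy that attains this expansion makes almost all of its polls in batches of size about $(n^2/3)^{1/3}$. We also find the sharp second-order term for such grids in every dimension $d\ge2$ and for every mean sending time that is $o(n)$. For fixed sending time the exponent is $d/(2d-1)$. Our lower bound applies to all connected graphs, and it shows that no graph of bounded degree allows an age of $n/2+O(\sqrt n)$.

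## I. Introduction

Sensors that cannot reach a monitor directly rely on a gateway to carry their updates. Time that the gateway spends reporting is time that it does not spend polling. Frequent reports therefore shorten the wait of a collected update, but they lengthen the interval between polls of a sensor. Banik, Kaul and Sujit [1] studied this trade-off for policies that send after every $s$ polls. Their approximation gives the batch size $\sqrt{\eta n}$, where $\eta$ is the ratio of the mean sending time to the mean polling time. They noted that the gateway could be a UAV. They also conjectured that a UAV can gain by returning to the monitor before it has visited every sensor.

In this work we ask how often such a gateway should return. We keep the model of [1], with iid polling times, and add one constraint: the gateway's successive actions must form a walk in a graph. The complete graph gives back the model of [1].

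For a planar grid there are two natural guesses. Charging each return a round trip of order $\sqrt n$, as in tour partitioning for vehicle routing [2], suggests batches of order $n^{3/4}$. On the other hand, the gateway can poll on its way home, which suggests that returns are nearly free and that $\sqrt n$ survives.

For the grid with diagonal moves, a central monitor and fixed $\eta$, we prove that the answer is of order $n^{2/3}$, and we find the constant. Trips can be made essentially disjoint far from the monitor. Near the monitor they must overlap, and this overlap sets the batch size. The resulting age is asymptotically at most half that of a repeated single tour, which confirms the conjecture of [1] on these grids.

Several works study age with a mobile collector. Tripathi, Talak and Modiano [3] use a mobility graph, but updates are relayed to the monitor instantly. For equal weights they prove a lower bound of $(n+1)/2$ and give a trajectory within a factor of two of optimal. Liu, Wang, Bai and Dai [4] require physical delivery and optimize over tours that visit each sensor once. Lin, Günzel and Chen [5] design patrol routes for the maximum age. Tadrous [6] studies fleets of data mules that hand samples to one another.

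To our knowledge, neither the age penalty of physical delivery nor the optimal return frequency was previously known for a single gateway on a grid, even in order of magnitude. Two of our ingredients are familiar. Bounding age through the convexity of its area in the polling intervals is standard, and underlies bounds such as that of [3]. Wedge-shaped routes around a depot go back at least to the sweep heuristic [7]. Our additions are a lower bound that charges each trip for the sensors it must pass, and a schedule that matches this charge.

Section II gives the model, and Section III derives two bounds on the age of a sensor. Section IV states the results, and Section V evaluates them. The theorems and corollaries are proved in the appendices.

## II. Problem Formulation

Let $G$ be a connected graph whose vertices are $n$ sensors and a monitor, denoted $0$. The gateway starts at $0$. At each *step* it chooses its current vertex or a neighbor of it.

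- A step at a sensor is a *poll*. It collects an update stamped with the starting time of the step. Its duration is distributed as $X$.
- A step at the monitor is a *send*. When it ends, the monitor has all updates collected so far. Its duration is distributed as $X_0$.

Travel times are absorbed in these durations. Given the chosen vertex, the duration of a step is independent of the past. We assume that, for some constant $\kappa\ge1$,
$$E[X]=1,\qquad E[X_0]=\eta>0,\qquad E[X^2]\le\kappa,\qquad E[X_0^2]\le\kappa\eta^2 .$$

A *trip* consists of a send and the polls made since the previous send. Its *size* is its number of polls, counted with repetition. The *level* of a sensor is its graph distance from the monitor, and $n_r$ is the number of sensors at level $r$.

Let $\Delta_i(t)$ be $t$ minus the timestamp of the freshest update of sensor $i$ at the monitor. Initial ages are finite and non-negative. Define
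$$A=\limsup_{t\to\infty}\frac1{nt}\sum_{i=1}^n\int_0^t\Delta_i(x)\,dx .$$
The age of information (AoI) of a policy $\pi$ is $\overline\Delta^\pi=E[A]$. Let $\overline\Delta^*$ be its infimum over all causal policies. These may be randomized and may use all past durations.

## III. Average Age of a Sensor

Let $t$ be the end of a step. Suppose that the polls of sensor $i$ made so far started at $\tau_1\le\dots\le\tau_m$. Put $\tau_0=0$ and $Y_j=\tau_j-\tau_{j-1}$. Let $T_j$ be the time from $\tau_j$ until that update is delivered, or until $t$ if this is sooner.

**Lemma 1.** *We have*
$$\int_0^t\Delta_i\ \ge\ \sum_{j=1}^m\Big(\frac{Y_j^2}{2}+Y_jT_j\Big)+\frac{(t-\tau_m)^2}{2},\tag{1}$$
*with equality if $\Delta_i(0)=0$. Hence, for every $\lambda\ge0$,*
$$\int_0^t\Delta_i\ \ge\ \lambda t-\frac12\sum_{j=1}^m(\lambda-T_j)_+^2-\frac{\lambda^2}{2}.\tag{2}$$

*Proof.* A positive initial age only adds area, so let $\Delta_i(0)=0$. Then $\Delta_i(x)$ is the measure of the instants $z\le x$ that are later than the monitor's timestamp at time $x$. An instant $z\in(\tau_{j-1},\tau_j]$ is counted for a time $\tau_j+T_j-z$. An instant $z\in(\tau_m,t]$ is counted for a time $t-z$. Integrating over $z$ gives (1).

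For (2), subtract $\lambda t=\lambda\sum_jY_j+\lambda(t-\tau_m)$ and minimize each term over its non-negative interval length. ∎

The next lemma is a version of the average age formula in [1] for periodic walks.

**Lemma 2.** *Let the gateway repeat a fixed finite sequence of trips. Mark a nonempty set of polls of sensor $i$ in this sequence. Let $\bar Y_1,\dots,\bar Y_J$ be the expected times between successive marked polls over one period. Suppose that each marked update is delivered within expected time $\theta$. Then, almost surely,*
$$\limsup_{t\to\infty}\frac1t\int_0^t\Delta_i\ \le\ \frac{\sum_j\bar Y_j^2}{2\sum_j\bar Y_j}+\theta+\frac{\kappa(1+\eta)}2 .$$

*Proof.* Discard the unmarked updates, which cannot lower the age. The initial age adds only a finite area, so we may use (1) with equality.

The times $Y_j$ and $T_j$ involve disjoint steps and are therefore independent. The variance of each step is at most $\kappa(1+\eta)$ times its mean, so $\operatorname{Var}Y_j\le\kappa(1+\eta)\bar Y_j$. The expected area per period is thus at most
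$$\sum_j\Big(\tfrac12\bar Y_j^2+\theta\bar Y_j+\tfrac12\kappa(1+\eta)\bar Y_j\Big).$$
After the first period these areas form a stationary, finitely dependent sequence. A period has mean length $\sum_j\bar Y_j$, and the strong law of large numbers gives the claim. ∎

## IV. Poll on the Way, Then Send to the Monitor

### A. General Mobility Graphs

A trip that goes beyond level $R$ must poll twice at each of the levels $1,\dots,R$. Our first theorem converts these forced polls into an increase of the sending time from $\eta$ to an effective value $a$.

**Theorem 1.** *Let $G$ be any connected graph. Choose an integer $R\ge0$ and numbers $w_1,\dots,w_R\in[0,1]$ such that*
$$a:=\eta+2\sum_{r=1}^R(1-w_r^2)<\frac n4 .$$
*Put $\gamma=1-2\sqrt{a/n}$. Under every causal policy, almost surely,*
$$A\ \ge\ B:=\frac n2+\sqrt{na}-\sum_{r=1}^Rn_r(1-\gamma w_r)-\kappa(6a+1).$$

**Corollary 1.** *Fix $\eta$, $\kappa$ and $\delta\ge3$. If $G$ has maximum degree at most $\delta$, then*
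$$\overline\Delta^*\ \ge\ \frac n2+\sqrt{n\log_{\delta-1}n}-O(\sqrt n).$$

On the complete graph, the age formula of [1] gives $n/2+O(\sqrt n)$ for fixed $\eta$ and $\kappa$. By Corollary 1, no family of bounded-degree graphs can match this.

### B. Grids

The *$d$-dimensional grid* has vertex set $\{-L,\dots,L\}^d$, with the monitor at the origin. Vertices $x$ and $y$ are adjacent when $\|x-y\|_\infty=1$. Thus $n=(2L+1)^d-1$, and in the plane the gateway may move to any of the eight surrounding cells. Define
$$F(s)=\frac s2+\frac{\eta n}{2s}+\frac{(d-1)^2}{2d-1}\Big(\frac n{ds}\Big)^{d/(d-1)},$$
and let $s^*$ be its unique minimizer on $(0,\infty)$.

**Theorem 2.** *Fix $d\ge2$ and $\kappa$. Let $L\to\infty$, and allow $\eta>0$ to depend on $n$ with $\eta=o(n)$. On the $d$-dimensional grid the following hold.*

*(a) The minimum AoI is $\overline\Delta^*=n/2+(1+o(1))F(s^*)$.*

*(b) This expansion is attained by an explicit periodic walk, all of whose trips have size $(1+o(1))s^*$.*

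*(c) Fix $\varepsilon\in(0,1]$. Let $\varphi$ be the upper limit, over time, of the fraction of polls that lie in completed trips of size outside $[(1-\varepsilon)s^*,(1+\varepsilon)s^*]$. For any sequence of policies with AoI at most $n/2+(1+o(1))F(s^*)$, we have $E[\varphi]\to0$.*

**Corollary 2.** *In the setting of Theorem 2, if $\eta=o(n^{1/(2d-1)})$, then $s^*$ and $\overline\Delta^*-n/2$ are both $\Theta(n^{d/(2d-1)})$. In particular, for $d=2$ and $\eta=o(n^{1/3})$,*
$$s^*\sim\Big(\frac{n^2}{3}\Big)^{1/3},\qquad \overline\Delta^*=\frac n2+\Big(\frac14+o(1)\Big)(3n)^{2/3}.$$
*If instead $\eta/n^{1/(2d-1)}\to\infty$, then $s^*$ and $\overline\Delta^*-n/2$ are both asymptotic to $\sqrt{\eta n}$.*

The following informal account explains $F$. Its first two terms are the trade-off of [1]. For the third, suppose that the gateway makes $k=n/s$ trips in each round of the network. They cross level $r$ at least $2k$ times. Where $n_r<2k$, a sensor is therefore polled $f_r=2k/n_r$ times per round on average.

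The surplus polls of one such sensor lengthen the round, which adds about $(f_r-1)/2$ to the AoI. If they are evenly spaced, they also make that sensor fresher, which subtracts about $(1-1/f_r)/2$. Summing the net cost $(f_r+1/f_r-2)/2$ over these sensors gives the third term.

The difficulty in attaining this value is that neighboring levels need evenly spaced polls at different frequencies, while each trip must remain a walk. Our policy cuts the crowded region into thin shells and each shell into nearly radial lanes. Each shell rotates through its lanes at its own frequency, and trips change lanes between shells at a negligible total cost. Outside the crowded region, a trip goes out through one thin wedge and comes back through the next.

## V. Evaluation and Conclusions

A repeated tour that polls every sensor once and then sends has AoI at least
$$\frac{n+\eta}2+\frac{n+1}2+\eta>n .$$
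In the setting of Theorem 2, early returns therefore improve on it by a factor of at least $2-o(1)$.

Theorem 1 also gives bounds for finite networks. Take $d=2$, $L=500$ and $X=X_0=1$, so that $n=1{,}002{,}000$. With $R=36$ and $w_r=r/36$, it shows that every policy on the grid has AoI greater than $n/2+4800$. The unconstrained gateway of [1], with $s=1000$, attains $n/2+1002.5$.

In summary, on these grids the square-root law holds when the sending time is much larger than $n^{1/(2d-1)}$. When it is much smaller, overlap near the monitor determines the batch size.

The matching upper bound is asymptotic, and our estimate of its relative error decays slowly. Its construction also uses diagonal moves. Theorem 1 applies to the four-neighbor grid and to irregular graphs, but we have not proved matching upper bounds for them.

## Appendix A: Proof of Theorem 1

Call a sensor, or a poll of it, *inner* if its level is at most $R$, and *outer* otherwise. The *rank* of an outer poll is its position $1,2,\dots$ among the outer polls of its trip. Put
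$$g=\gamma\sqrt{na}=\sqrt{na}-2a>0,\qquad H=\lceil2g\rceil .$$
Give step $u$ the *score*
$$\sigma_u=\begin{cases}\eta\,(n/2-g)&\text{for a send},\\ n/2-g-n\gamma^2w_r^2/2&\text{for an inner poll at level }r,\\ \min(j,H)-g&\text{for an outer poll of rank }j.\end{cases}$$
We first bound the age in terms of the scores. We then show that every completed trip has a non-negative total score.

**Lemma 3.** *Let $t_N$ be the end of step $N$. Almost surely, as $N\to\infty$ with the graph fixed, $t_N=\Theta(N)$ and*
$$\frac1n\sum_i\int_0^{t_N}\Delta_i\ \ge\ Bt_N+\sum_{u\le N}\sigma_u-o(N).$$

*Proof.* Write $t=t_N$ and $D=\sum_{r\le R}n_r(1-\gamma w_r)$. Apply (2) with $\lambda=n\gamma w_r$ to inner sensors at level $r$, and with $\lambda=n$ to outer sensors. This gives
$$\frac1n\sum_i\int_0^t\Delta_i\ \ge\ (n-D)t-\sum_{\text{inner polls}}\frac{n\gamma^2w_r^2}2-\sum_{\text{outer polls}}\frac{(n-T)_+^2}{2n}-\frac{n^2}2,\tag{3}$$
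where $T$ is the time defined before Lemma 1.

For an outer poll, consider that poll and the next $H-1$ outer polls of the same trip, as far as they occur within the first $N$ steps. Let $T'$ be their total duration. Then $T'\le T$, so
$$\frac{(n-T)_+^2}{2n}\le\frac{(n-T')^2}{2n}=\frac n2-T'+\frac{T'^2}{2n}.$$
Let $\xi_u$ be the duration of step $u$. An outer poll $u$ of rank $j_u$ appears in exactly $\min(j_u,H)$ of the sums $T'$. Using Cauchy–Schwarz for the second relation, we get
$$\sum T'=\sum_{u\text{ outer}}\xi_u\min(j_u,H),\qquad \sum T'^2\le H^2\sum_{u\text{ outer}}\xi_u^2 .$$

Let the first $N$ steps contain $P_N$ polls and $S_N$ sends. The type and rank of a step are fixed before its duration is drawn. The strong law for martingale differences of bounded variance therefore gives
$$t=P_N+\eta S_N+o(N),\qquad \sum T'=\sum_{u\text{ outer}}\min(j_u,H)+o(N).$$
In particular $t=\Theta(N)$.

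The successive poll durations are iid, so their squares sum to at most $\kappa P_N+o(N)\le\kappa t+o(N)$. Since $H^2\le8na+2$, it follows that
$$\sum\frac{T'^2}{2n}\le\kappa(4a+1)t+o(N).$$

Substitute these estimates in (3), and write
$$nt=(n/2+g)t+(n/2-g)(P_N+\eta S_N)+o(N).$$
The terms attached to step $u$ add up to $\sigma_u$. The remaining coefficient of $t$ is $n/2+g-D-\kappa(4a+1)$, which is at least $B$ because $\kappa\ge1$. ∎

For $z\ge0$ define
$$\psi(z)=\frac{g^2}2+\int_0^z\big(\min(x,2g)-g\big)\,dx=\begin{cases}(z-g)^2/2,&z\le2g,\\ g\,(z-3g/2),&z\ge2g.\end{cases}$$
This function is non-negative and $g$-Lipschitz.

**Lemma 4.** *A completed trip of size $p$ has total score at least $\psi(p-2R)$ if it contains an outer poll, and at least $gp$ otherwise. An unfinished trip has total score at least $-g^2/2$.*

*Proof.* We have $n/2-g\ge n/2-\sqrt{na}=\gamma n/2$. So a send scores at least $\gamma n\eta/2$, and an inner poll at level $r$ scores at least
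$$\frac{\gamma n}2(1-\gamma w_r^2)\ \ge\ \max\Big\{\frac{\gamma n}2(1-w_r^2),\ g\Big\}.$$
Here we used $\gamma n(1-\gamma)/2=g$.

By comparison with the integral defining $\psi$, the first $q$ outer polls of a trip score at least $\psi(q)-g^2/2$ together. This proves the claims for unfinished trips and for trips with no outer poll.

Now let a completed trip have $q\ge1$ outer polls. The level changes by at most one per step. The trip therefore polls at each level $1,\dots,R$ both before its first outer poll and after its last. These $2R$ polls and the send score at least $\gamma na/2\ge g^2/2$ together. Each of the other $p-2R-q$ inner polls scores at least $g$. The total is at least
$$\psi(q)+g\,(p-2R-q)\ \ge\ \psi(p-2R).\qquad∎$$

*Proof of Theorem 1.* Lemma 4 gives $\sum_{u\le N}\sigma_u\ge-g^2/2$ for every $N$. Divide the inequality of Lemma 3 by $t_N$ and let $N\to\infty$. ∎

## Appendix B: Proof of Theorem 2

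Asymptotic notation now refers to $L\to\infty$. Implied constants depend only on $d$ and $\kappa$.

### A. Scales

Put $k^*=n/s^*$, and define $\rho$ by $k^*=d(2\rho)^{d-1}$. The definition of $F$ and the condition $F'(s^*)=0$ give
$$F(s^*)=\frac{s^*}2+\frac{\eta k^*}2+\Big(1-\frac2d+\frac1{2d-1}\Big)k^*\rho,\tag{4}$$
$$s^*=k^*\Big(\eta+2\rho\Big(1-\frac1{2d-1}\Big)\Big).\tag{5}$$
In particular $s^*/2\le F(s^*)\le s^*$.

By (5), $n=\Theta\big((k^*)^2(\eta+\rho)\big)$. Since $\eta=o(n)$, this forces $k^*\to\infty$ and $\rho\to\infty$. It also gives $\rho=O(L^{d/(2d-1)})$. Consequently,
$$s^*=o(n),\quad \rho=o(L),\quad k^*\rho=O(s^*),\quad \eta+\rho=o(s^*),\quad k^*L/\rho=o(s^*).\tag{6}$$
The last estimate holds because
$$\frac{k^*L}{\rho s^*}=O\Big(\frac{\rho^{2d-3}}{L^{d-1}}\Big)=O\big(L^{-1/(2d-1)}\big).$$
We will also use, for $1\le r\le L$,
$$n_r=(2r+1)^d-(2r-1)^d=2d(2r)^{d-1}+O(r^{d-2}).\tag{7}$$

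### B. The Lower Bound

Apply Theorem 1 with $R=\lfloor\rho\rfloor$ and $w_r=(r/\rho)^{d-1}$. By (5), $a\sim s^*/k^*$. Hence $\sqrt{na}\sim s^*$, $a=o(s^*)$ and $\gamma\to1$. By (7),
$$\sum_{r\le R}n_r(1-\gamma w_r)=2k^*\rho\Big(\frac1d-\frac1{2d-1}\Big)+o(s^*).$$
Replacing one half of $s^*$ by its value from (5) and comparing with (4), we obtain
$$B=\frac n2+s^*-2k^*\rho\Big(\frac1d-\frac1{2d-1}\Big)+o(s^*)=\frac n2+F(s^*)+o(s^*).\tag{8}$$
This is the lower bound in (a).

### C. Trip Sizes of Near-Optimal Policies

Keep the same parameters, so that $g\sim s^*$ and $R=o(g)$. Call a completed trip *bad* if its size $p$ satisfies $|p-s^*|>\varepsilon s^*$. For large $n$ we have $2R\le g$, and every bad trip has $|p-2R-g|\ge\varepsilon g/2$.

By Lemma 4, a bad trip scores at least $\varepsilon^2gp/24$ in each of three cases.

- If it has no outer poll, it scores at least $gp$.
- If it has one and $p-2R\le2g$, then $p\le3g$ and it scores at least $\varepsilon^2g^2/8$.
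- If it has one and $p-2R>2g$, it scores at least $g(p-2R)/4\ge gp/6$.

Let $P_N^{\rm bad}$ count the polls in bad trips completed by step $N$. Lemmas 3 and 4 give
$$\limsup_N\frac{P_N^{\rm bad}}{t_N}\le\frac{24(A-B)}{\varepsilon^2g}.$$

Over all sensors, (1) involves $P_N+n$ intervals of total length $nt_N$. By Cauchy–Schwarz, the total area is at least $(nt_N)^2/(2(P_N+n))$. On the event $A\le n$, this implies $\limsup_N t_N/P_N\le2$, and so
$$\varphi\le\frac{48(A-B)}{\varepsilon^2g}.$$
For large $n$ this inequality also holds when $A>n$, because its right side then exceeds $1$. Taking expectations and using (8) proves (c).

### D. The Periodic Walk

For the upper bound we choose $R$ afresh. Put
$$M=\lfloor\rho^{0.3}\rfloor,\qquad R=M^3\lfloor\rho/M^3\rfloor,\qquad k=d(2R)^{d-1},\qquad s=n/k .$$
Then $M\to\infty$, $R\sim\rho$, $k\sim k^*$, $s\sim s^*$ and $R=o(M^4)$. The estimates (6) hold with $R,k,s$ in place of $\rho,k^*,s^*$.

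A *box* is a product of nonempty integer intervals. Its *low* and *high* corners have all coordinates minimal and all coordinates maximal, respectively.

**Lemma 5.** *Every box has a path from its low corner to its high corner that visits each of its points exactly once.*

*Proof.* This is clear in one dimension. Consider $\{1,\dots,p\}\times\{1,\dots,q\}$. If $q$ is odd, traverse the rows in alternating directions. If $q$ is even, do so for the first $q-2$ rows and finish with
$$(1,q-1),(1,q),(2,q-1),(2,q),\dots,(p,q-1),(p,q).$$
In higher dimensions, apply this construction to the product of a path given by induction and the last interval. ∎

*Cells.* Assign a sensor $x$ at level $r$ to the *face* $(b,\pm)$, where $b$ is the first index with $|x_b|=r$ and the sign is that of $x_b$. The sensors of one face at level $r$ form a box. Each of its other $d-1$ coordinates ranges over $[-h,h]$, where $h=r-1$ for indices below $b$ and $h=r$ for indices above $b$.

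For $1\le m\le2r-1$, split each such range into the $m$ nonempty integer intervals $[z_c,z_{c+1}-1]$, $0\le c<m$, where
$$z_c=-h+\lfloor c(2h+1)/m\rfloor .$$
This splits the box into *cells* indexed by $\mathbf c\in\{0,\dots,m-1\}^{d-1}$.

When $r$ increases by one, each $z_c$ changes by at most one. So, for fixed $m$, face and index, the cells at consecutive levels have adjacent low corners and adjacent high corners.

*Shells and lanes.* Let $r_j=jR/M$ for $1\le j\le M$. We divide the sensors by level as follows.

- The *core* consists of levels $1,\dots,r_1$.
- For $1\le j<M$, *shell* $j$ consists of levels $r_j+1,\dots,r_{j+1}$.
- Shell $M$ consists of levels $R+1,\dots,L$.

In shell $j$ use $m=2r_j$. A *lane* is the union, over the levels of a shell, of the cells with a given face and index. Shell $j$ is thus partitioned into $2d(2r_j)^{d-1}$ lanes.

Apply Lemma 5 to the successive cells of a lane, in alternating directions. This gives a path from the lowest level of the lane to its highest level that visits each of its sensors exactly once.

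*Sectors.* The *sector* of a lane in shell $j$ consists of its face and the vector $\mathbf v=\lfloor M^2\mathbf c/(2r_j)\rfloor$. There are $K=2dM^{2(d-1)}$ sectors. Since $2r_j/M^2$ is an even integer, each sector has the same even number $\ell_j=(2r_j/M^2)^{d-1}$ of lanes in shell $j$.

At level $r$, the $d-1$ free coordinates of a point in this sector are within $O(r/M^2+1)$ of those of $2r\mathbf v/M^2-r\mathbf 1$. Points of one sector at levels $r_j$ and $r_j+1$ are therefore at distance $O(R/M^2)$.

*Loops.* In shell $M$, pair the lanes of each face whose indices agree except that the first entries are $2c$ and $2c+1$. Paired lanes share a sector, and their ends at level $L$ are at distance $O(L/R)$. A *loop* goes out along one lane of a pair, crosses to the other, and comes back along it. There are $k$ loops, with $k/K$ in each sector.

*Trips.* Successive trips serve the $K$ sectors in cyclic order. Each trip does the following.

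1. It visits the next core sensor in a fixed cyclic order of the core.
2. It goes out along one lane of its sector in each of the shells $1,\dots,M-1$.
3. It traverses one loop of its sector.
4. It comes back along one lane of its sector in each of the shells $M-1,\dots,1$.
5. It returns to the monitor and sends.

Each sector uses its loops in cyclic order. In each shell $j<M$ it uses its lanes in cyclic order, two per trip. The walk is therefore periodic.

Consecutive pieces are joined by shortest walks that avoid the monitor. Avoiding it costs only $O(1)$ extra steps, because its neighbors induce a connected graph when $d\ge2$. Apart from the crossing within its loop, a trip has three joins of length $O(R/M)$ and $O(M)$ joins of length $O(R/M^2)$. These take $O(R/M)$ steps in total.

### E. The Age of the Walk

Mark the polls made along lanes, and the poll of the core sensor selected in item 1. A sensor in shell $j$ has a marked poll once every
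$$h_j=K\ell_j/2=k\,(r_j/R)^{d-1}$$
trips. A core sensor has one every $n_{\rm core}=O((R/M)^d)$ trips, where $n_{\rm core}$ is the size of the core.

*Trip lengths.* Cells in shells $j<M$ have $O(1)$ points, since their levels are at most $2r_j$. Each trip thus has $O(R)$ steps outside its loop. Uniformly over the lanes of shell $M$, the number of sensors in a lane is
$$\sum_{r=R+1}^L\Big(\frac rR+O(1)\Big)^{d-1}=(1+o(1))\frac{L^d}{dR^{d-1}}=(1+o(1))\frac s2 .$$
By (6), every trip has size $(1+o(1))s$ and expected duration $(1+o(1))s$.

We also need a finer bound on the average trip. For $j<M$, the average number of steps per trip along lanes of shell $j$ is
$$\frac{(2r_{j+1}+1)^d-(2r_j+1)^d}{h_j}\ \le\ \frac{2R}M\Big(1+\frac2j\Big)^{d-1}.$$
The sum over $j$ is at most $2R+O(R\log M/M)$.

Let $n_{\rm in}=(2R+1)^d-1=2kR/d+o(s)$ be the number of sensors outside shell $M$. Let $\Lambda$ be $k$ times the expected duration of a trip, averaged over a period. The joins and crossings contribute $O(kR/M+kL/R)=o(s)$ to $\Lambda$. Hence
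$$n-n_{\rm in}\ \le\ \Lambda\ \le\ n-n_{\rm in}+k(\eta+2R)+o(s).\tag{9}$$

We now apply Lemma 2 to three groups of sensors. Its term $\kappa(1+\eta)/2$ is $o(s)$ throughout.

*Shell $M$.* Between successive marked polls of such a sensor, the gateway makes each step of each loop exactly once. It also makes $k$ sends and $O(kR)$ other steps. The values $\bar Y_j$ therefore differ from their mean $\Lambda$ by $O(kR)=O(s)$, and
$$\frac{\sum\bar Y_j^2}{2\sum\bar Y_j}=\frac\Lambda2+O\Big(\frac{s^2}n\Big)=\frac\Lambda2+o(s).$$

An update collected $q$ steps before the end of its loop is delivered within expected time $q+O(R)+\eta$. These bounds sum to at most $(1+o(1))s^2/2$ over the sensors of one loop. There are $k=n/s$ loops. By (9) and $n_{\rm in}^2/n=o(s)$, the contribution of shell $M$ to $A$ is at most
$$\frac{n-n_{\rm in}}n\cdot\frac\Lambda2+\frac s2+o(s)\ \le\ \frac n2+\frac s2+\frac{\eta k}2+\Big(1-\frac2d\Big)kR+o(s).\tag{10}$$

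*Shells $j<M$.* For a sensor at level $r$ in shell $j$, the interval between successive marked polls is contained in $h_j+1$ trips. Delivery takes at most one trip. Since $h_js\le n(r/R)^{d-1}$, its average age is at most
$$(1+o(1))\frac n2\Big(\frac rR\Big)^{d-1}+O(s).$$
By (7), these sensors contribute at most
$$\frac{1+o(1)}2\sum_{r\le R}n_r\Big(\frac rR\Big)^{d-1}+O\Big(\frac{n_{\rm in}s}n\Big)=\frac{kR}{2d-1}+o(s).\tag{11}$$

*The core.* Each core sensor has average age $O(n_{\rm core}s)$. The core therefore contributes
$$O\big(n_{\rm core}^2/k\big)=O\big(R^{d+1}/M^{2d}\big)=o(R^d)=o(s),\tag{12}$$
because $R=o(M^4)$, $d\ge2$ and $R^d=O(kR)=O(s)$.

Adding (10)–(12) and comparing with (4) gives $A\le n/2+F(s^*)+o(s^*)$ almost surely, with a deterministic error term. Together with (8), this proves (a) and (b). ∎

## Appendix C: Proofs of the Corollaries

*Proof of Corollary 1.* In Theorem 1 take $R=\lfloor\frac12\log_{\delta-1}n\rfloor$ and all $w_r=0$. Then $a=\log_{\delta-1}n+O(1)$, which is less than $n/4$ for large $n$. Since $n_r\le\delta(\delta-1)^{r-1}$,
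$$\sum_{r\le R}n_r\le\frac\delta{\delta-2}(\delta-1)^R\le3\sqrt n .$$
Substituting in $B$ gives the claim. ∎

*Proof of Corollary 2.* Multiplying (5) by $k^*$ gives
$$n=(k^*)^2\eta+\frac{4(d-1)}{2d-1}(k^*)^2\rho ,$$
and we always have $\rho=O(n^{1/(2d-1)})$.

If $\eta=o(n^{1/(2d-1)})$, the first term on the right is $o(n)$. Then $\rho=\Theta(n^{1/(2d-1)})$, so $s^*$ and $F(s^*)$ are $\Theta(n^{d/(2d-1)})$. For $d=2$ we have $\rho=k^*/4$, so $(k^*)^3\sim3n$ and $s^*\sim(n^2/3)^{1/3}$. Equation (4) then gives $F(s^*)\sim3s^*/4\sim(3n)^{2/3}/4$.

If $\eta/n^{1/(2d-1)}\to\infty$, then $\rho=o(\eta)$ and $(k^*)^2\eta\sim n$. By (4), $s^*\sim F(s^*)\sim\sqrt{\eta n}$.

In both cases, Theorem 2(a) gives the stated AoI. ∎
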